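\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\conv}{\stackrel{*}{\leftrightarrow}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sorts}{\mathrm{sorts}}

\begin{document}

\title{Deciding Unique Normal Forms w.r.t.\ Conversion\\
for Term Rewriting Systems of Width Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A term rewriting system (TRS) has unique normal forms w.r.t.\ conversion (UNC) if no two distinct normal forms are convertible. Without termination, the main classes in which UNC is known to be decidable are the shallow TRSs and the left-linear right-ground TRSs. We define the \emph{width} of a rule as the least number of distinct non-variable subterms that remain when pairwise variable-disjoint semi-linear subterms (for instance, linear or ground ones) are replaced by variables. Width at most two covers both classes and their mixtures, as well as deep non-linear rules such as $f(x,g(x)) \to b$, $c(x) \to d(x,c(x))$ and $\mathit{dec}(\mathit{enc}(x,y),y) \to x$. We prove that UNC and the word problem are EXPTIME-complete for TRSs of width at most two, whereas UNC is undecidable at width three. Both problems are in polynomial time if arities are bounded and each rule has at most two distinct subterms that are neither variables nor ground. Moreover, UNC remains decidable for TRSs with arbitrary rules, provided that their conversion is generated by finitely many equations of width at most two.
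\end{abstract}

\section{Introduction}

Normal forms can serve as names of equivalence classes only if no class contains two of them. A term rewriting system (TRS) with this property is said to have \emph{unique normal forms w.r.t.\ conversion} (UNC). The usual way to establish UNC is to prove confluence (CR), but CR asks for more. Consider the classical systems of Huet \cite{Hue80} and Klop \cite{Klo80}:
\begin{align*}
\R_H &= \{\, f(x,x) \to a,\ \ f(x,g(x)) \to b,\ \ c \to g(c) \,\},\\
\R_K &= \{\, d(x,x) \to e,\ \ c(x) \to d(x,c(x)),\ \ a \to c(a) \,\}.
\end{align*}
Neither has a critical pair and neither is confluent. The first does not have UNC, while the second does, by conditional linearization \cite{dV99}.

Aoto and Toyama \cite{AT18} developed automated methods for proving and disproving UNC. Two of them, UNC completion and rule reversing, exploit the fact that UNC depends only on the conversion relation and the set of normal forms. These methods are incomplete. Besides the terminating case, Aoto and Toyama list two decidability results.

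\begin{proposition}[\cite{DHLT90}]\label{prop:llrg}
There is an algorithm that decides UNC of left-linear right-ground TRSs.
\end{proposition}

\begin{proposition}[\cite{RMV17}]\label{prop:shallow}
There is an algorithm that decides UNC of shallow TRSs.
\end{proposition}

The first result rests on tree automata and the second on an analysis of minimal counterexamples. A faster procedure for shallow TRSs was given later \cite{YA20}, and the ground case takes time $O(n\log n)$ \cite{Fel18}. None of these applies to $\R_H$, to $\R_K$, or to a general union of a shallow and a left-linear right-ground TRS. Measured by depth, there seems to be no room for improvement.

\begin{proposition}[\cite{RMV17}]\label{prop:depth}
UNC is undecidable for linear TRSs with flat right-hand sides and left-hand sides of depth at most two, and likewise with the two sides exchanged.
\end{proposition}

Verma \cite{Ver08} has called for a classification of such decision problems according to syntactic restrictions on variables. We show that a much larger decidable class appears if one counts subterms instead of measuring depth. We call the resulting measure \emph{width} (Definition~\ref{def:width}), and we say ``width two'' for ``width at most two''. The systems $\R_H$ and $\R_K$ have width two, and so do all systems in Propositions~\ref{prop:llrg} and \ref{prop:shallow}. Our contributions are the following.

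\begin{itemize}
\item The word problem for finitely many equations of width two is decidable in exponential time (Theorem~\ref{thm:word}).

\item UNC is decidable for every TRS whose conversion is generated by finitely many equations of width two, whatever its own rules look like (Theorem~\ref{thm:theory}). This class is closed under the two transformations of \cite{AT18}.

\item UNC of TRSs of width two is decidable in exponential time (Theorem~\ref{thm:main}). It is EXPTIME-hard already for linear such TRSs with arities at most two (Theorem~\ref{thm:hard}). At width three it is undecidable (Proposition~\ref{prop:three}). Note that CR is undecidable at width two, since it is so for flat TRSs \cite{MOJ06}.

\item For bounded arities, UNC and the word problem are decidable in polynomial time if each rule has at most two distinct subterms that are neither variables nor ground (Theorem~\ref{thm:poly}). This includes the shallow TRSs of bounded arity, linear or not.
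\end{itemize}

The number two plays the same role as in 2-SAT: when two equations with two function occurrences each are combined at a common occurrence, that occurrence can be eliminated, and at most two remain.

Several ingredients come from earlier work. Shallow theories are saturated in \cite{CHJ94,Nie98}. Semi-linear terms and their translation into sorts are due to Jacquemard, Meyer and Weidenbach \cite{JMW98}, who decide unification for equations whose cores, in our terminology, have depth at most one. Solving a word problem by completing partial algebras goes back to Evans \cite{Eva51}. Minimal counterexamples, and the bottom-up search for normal forms in finitely many distinguished classes, appear in \cite{RMV17,Fel18,YA20}. Our use of sunflowers is related to the counting arguments for automata with constraints in \cite{BT92,CJ03,GG13}.

Section~2 fixes notation and Section~3 defines width. Section~4 solves the word problem. Section~5 proves decidability of UNC, and Section~6 gives the exponential procedure. Section~7 contains the lower bounds and Section~8 concludes. Four proofs are deferred to the Appendix.

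\section{Preliminaries}

We follow the terminology of \cite{BN98}. Terms are built from a finite signature and a countably infinite set $\V$ of variables. We write $\V(t)$ for the set of variables of $t$. The \emph{arguments} of $t=f(t_1,\dots,t_k)$ are the terms $t|_i=t_i$. A TRS is a finite set of rules $l\to r$ with $l\notin\V$ and $\V(r)\subseteq\V(l)$. It is \emph{shallow} if variables occur only at depth at most one. We also regard rules as equations. The \emph{word problem} asks, given a finite set $\E$ of equations and terms $s,t$, whether $s\conv_\E t$. Normal forms may contain variables.

Throughout, $n$ is the size of the input, including the signature, and $m\ge1$ is a bound on the arities with $m\le n$. \emph{Exponential} means $2^{n^{O(1)}}$. Algorithms store terms as graphs with maximal sharing. For a set $X$ of terms we put $X^+=X\cup\{f(t_1,\dots,t_k)\mid t_1,\dots,t_k\in X\}$, where $f$ ranges over the signature.

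We use two results from the literature for the upper bounds. A \emph{tree homomorphism} replaces each symbol of arity $k$ by a fixed, possibly non-linear, term over $x_1,\dots,x_k$.

\begin{proposition}[\cite{GG13,CGGR16}]\label{prop:hom}
Given regular tree languages $L_1,L_2$ and tree homomorphisms $h_1,h_2$, it is decidable whether $h_1(L_1)\subseteq h_2(L_2)$.
\end{proposition}

\begin{proposition}[\cite{ER60}]\label{prop:sunflower}
Among more than $k!\,q^k$ distinct sets of size $k$ there are $q+1$ whose pairwise intersections all coincide.
\end{proposition}

\section{Rules of width two}

A term is \emph{semi-linear} \cite{JMW98} if it is a variable, or if its arguments are semi-linear and any two of them are identical or have no variable in common. Linear terms, and in particular ground terms, are semi-linear.

\begin{definition}\label{def:width}
An equation $l\approx r$ has \emph{width} (at most) $k$ if $l=l_0\theta$ and $r=r_0\theta$, where
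(i) $l_0$ and $r_0$ together have at most $k$ distinct non-variable subterms, and
(ii) the terms $x\theta$ with $x\in\V(l_0)\cup\V(r_0)$ are semi-linear, and $\V(x\theta)\cap\V(x'\theta)=\emptyset$ for $x\ne x'$.
We call $l_0\approx r_0$ the \emph{core} and the terms $x\theta$ the \emph{parameters}. A set of equations or rules has width $k$ if all its members do.
\end{definition}

For $k=2$, a core can be found in polynomial time: try all sets of at most two subterms, and cut $l$ and $r$ at the outermost subterms not in the set. We call an equation \emph{plain} if it has at most two distinct subterms that are neither variables nor ground. Such an equation has width two, with parameters that are variables or ground.

\begin{example}
Left-linear right-ground rules have the core $x\approx y$, and hence width zero. Shallow rules are plain. So are the rules of $\R_H$ and $\R_K$, and
\[
\begin{array}{ll}
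(\mathsf{K}\cdot x)\cdot y\to x, & \mathit{fst}(\mathit{pair}(x,y))\to x,\\
\mathit{dec}(\mathit{enc}(x,y),y)\to x,\qquad & \mathit{read}(\mathit{write}(x,y,z),y)\to z,\\
x\wedge(x\vee y)\to x, & f(f(x))\to f(x).
\end{array}
\]
The system $\{a\to f(c),\ a\to f(h(c)),\ f(x)\to h(f(x))\}$, which illustrates UNC completion in \cite{AT18}, is also plain. The rule $f(g(x,h(h(y))),x,k(z,z))\to x$ has width two but is not plain. The rule $f(g(x))\to h(x)$ needs width three.
\end{example}

\begin{lemma}\label{lem:match}
Let $l=f(l_1,\dots,l_k)$ be a side of an equation of width two. Then the $l_i$ are semi-linear, and $f(t_1,\dots,t_k)$ is an instance of $l$ iff
(a) each $t_i$ is an instance of $l_i$,
(b) $t_i=t_j$ whenever $l_i=l_j$, and
(c) $t_j=t_i|_h$ whenever $l_j=l_i|_h$.
For semi-linear $l$, conditions (a) and (b) suffice.
\end{lemma}

\begin{proof}
The conditions are clearly necessary. If $l$ is semi-linear, the matching substitutions of its distinct arguments have disjoint domains and can be combined. Otherwise $l=l_0\theta$, where each argument of $l_0$ is a variable or one fixed term $g(\vec x)$ whose arguments are variables. Hence the $l_i$ are semi-linear. The conditions give $f(\vec t\,)=l_0\sigma$, with each $x\sigma$ an instance of $x\theta$. As the parameters are variable-disjoint, their matching substitutions can be combined.
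\end{proof}

\section{Saturation and the word problem}

In this section, $\E$ is a finite set of equations of width two with chosen cores. We first express $\E$ in a relational language. We then saturate this description, and show that its partial models can be completed one function value at a time.

\subsection{Diagrams}

The non-variable subterms of the parameters are called \emph{sorts}. A \emph{diagram} consists of a set of elements, a set of \emph{edges} $f(a_1,\dots,a_k)\mapsto b$ between elements, and a set of \emph{sort atoms} $S_p(a)$, read ``$a$ has sort $p$''. Homomorphisms preserve edges and sort atoms. An \emph{entry} of a diagram is an expression $f(\vec a)$ with elements $\vec a$. The diagram is \emph{total} if every entry has an edge.

For a set $B$ of edges of a diagram $D$, let $D[B]$ have all elements and sort atoms of $D$ but only the edges in $B$. For an entry $e$, let $D+e$ be $D$ with a new element $y$ and the edge $e\mapsto y$.

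The \emph{free diagram} $\mathbb{F}$ has the $\E$-conversion classes $[t]$ as elements and the edges $f([t_1],\dots,[t_k])\mapsto[f(t_1,\dots,t_k)]$. The classes of sort $p$ are those of the instances of $p$.

A finite diagram can be read as a conjunction, with its elements as variables. A \emph{small sentence} has at most $2m+4$ variables and one of the forms
\[
\begin{array}{ll}
\forall(\Gamma\Rightarrow x=x') & \text{where $\Gamma$ has at most two edges,}\\
\forall(\Gamma\Rightarrow S_p(x)) & \text{where $\Gamma$ has at most one edge,}\\
\exists\,\Gamma & \text{where $\Gamma$ has at most two edges.}
\end{array}
\]
Up to renaming there are exponentially many. Let $\K_0$ consist of the following small sentences, in which $x_w$ is a variable associated with the term $w$.
\begin{enumerate}
\item There exists an element.
\item For each symbol $f$: the edges $f(\vec x)\mapsto z$ and $f(\vec x)\mapsto z'$ imply $z=z'$.
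\item For each sort $p=f(p_1,\dots,p_k)$: the edge $f(x_{p_1},\dots,x_{p_k})\mapsto z$ and the atoms $S_{p_i}(x_{p_i})$ with $p_i\notin\V$ imply $S_p(z)$.
\item For each equation, with core $l_0\approx r_0$ and substitution $\theta$: the edges $f(x_{w_1},\dots,x_{w_k})\mapsto x_w$ for the subterms $w=f(w_1,\dots,w_k)$ of the core, and the atoms $S_{z\theta}(x_z)$ for its variables $z$ with $z\theta\notin\V$, imply $x_{l_0}=x_{r_0}$.
\end{enumerate}
These sentences hold in $\mathbb{F}$; for 3 and 4, this is because variable-disjoint terms can be instantiated independently. Conversely, a total diagram satisfying $\K_0$ is an algebra. By 3 and induction, every value of a sort $p$ in it has sort $p$. By 4, it therefore satisfies $\E$.

\subsection{Saturation}

Let $\K\supseteq\K_0$ be a set of small sentences. A \emph{model} is a diagram, not necessarily total, that satisfies $\K$. Let $\psi$ be an equation or a sort atom on elements of a diagram $\Gamma$, or a small existential sentence. We write $\Gamma\vdash\psi$ if $\psi$ holds under every homomorphism from $\Gamma$ to a model.

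For finite $\Gamma$ this is decided as follows. Add a disjoint copy of $\Theta$ for each $\exists\,\Theta\in\K$. Then add sort atoms and merge elements as long as a universal sentence demands it. The result, the \emph{closure} of $\Gamma$, is a model through which every homomorphism from $\Gamma$ to a model factors. Thus it suffices to test $\psi$ there. This takes time $(n+|\Gamma|+|\K|)^{O(m)}$.

An element is \emph{idle} if it lies on no edge, does not occur in $\psi$, and every model has an element with all its sorts. Deleting idle elements does not affect $\Gamma\vdash\psi$.

\begin{definition}
A diagram $D$ is \emph{inhabited} if, for each set $B$ of at most two edges, $D[B]$ has a homomorphism to every model. An inhabited model is called \emph{good}. The set $\K$ is \emph{saturated} if
\[
\Gamma+e\vdash\psi\quad\text{implies}\quad\Gamma\vdash\psi
\]
whenever $\Gamma$ is inhabited and has at most two edges, $e$ is an entry of $\Gamma$, and $\psi$ is an equation between elements of $\Gamma$, a small existential sentence, or, if $\Gamma$ has at most one edge, a sort atom on an element of $\Gamma$.
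\end{definition}

\begin{lemma}\label{lem:sat}
A saturated set $\K\supseteq\K_0$ that holds in $\mathbb{F}$ can be computed in exponential time.
\end{lemma}

The proof is in the Appendix. From now on we fix such a set $\K$.

\begin{example}
For $\R_H$, the set $\K_0$ contains
\begin{gather*}
f(x,x)\mapsto z\ \wedge\ S_a(v)\ \Rightarrow\ z=v,\\
g(x)\mapsto x'\ \wedge\ f(x,x')\mapsto z\ \wedge\ S_b(w)\ \Rightarrow\ z=w.
\end{gather*}
Saturation finds that the sorts $a,b,c$ are non-empty and, from $c\approx g(c)$, that there is an edge $g(x)\mapsto x$. Hence $\Gamma=\{g(x)\mapsto x,\,S_a(v),\,S_b(w)\}$ is inhabited. Since $\Gamma+f(x,x)\vdash v=w$, we obtain $\Gamma\vdash v=w$. Thus $a$ and $b$ are convertible.
\end{example}

Let $e=f(\vec a)$ be an entry of a diagram $D$, and let $\Gamma$ consist of the elements $\vec a$ with their sorts. We put $\delta(e)=\{p\mid\Gamma+e\vdash S_p(y)\}$. This set depends only on $f$, on the sorts of the $a_i$, and on which $a_i$ coincide. We say that $e$ is \emph{forced to $b\in D$ by $B$} if $B$ is a set of at most one edge of $D$ and $D[B]+e\vdash y=b$. An entry that already has an edge is forced by that edge.

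\begin{lemma}\label{lem:ext}
Let $e$ be an entry of a good diagram $D$. If $e$ is forced to some $b$, let $D'$ be $D$ with the edge $e\mapsto b$. Otherwise let $D'$ be $D+e$, where $y$ is given the sorts $\delta(e)$. Then $D'$ is good, and every homomorphism from $D$ to a total model extends to $D'$.
\end{lemma}

The proof is in the Appendix. The point is that no old elements are merged and none receives a new sort.

\subsection{Evaluating terms}

Call $\K$ \emph{trivial} if every model has just one element, which a closure computation decides. In that case all terms are convertible, and UNC fails for any TRS with this conversion. Assume from now on that $\K$ is not trivial.

Let $G$ be the closure of the empty diagram, and let $\delta_\V$ be the set of sorts that all elements of all models have. Let $D_0$ be the disjoint union of $G$ and $\V$, where each variable has the sorts $\delta_\V$. Every assignment of $\V$ in a model extends to a homomorphism from $D_0$, so $D_0$ is inhabited.

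It is also a model. Consider the conclusion $\psi$ of an instance of a universal sentence whose premise holds in $D_0$. Then $D_0\vdash\psi$. If $\psi$ mentions only elements of $G$, it holds because $D_0$ retracts onto $G$. If $\psi$ is $S_p(x)$ with $x\in\V$, then $p\in\delta_\V$. Finally, $\psi$ cannot equate a variable with another element, since $\K$ is not trivial.

Starting from $D_0$, apply Lemma~\ref{lem:ext} repeatedly, so that every entry is eventually treated. The union is a total model $\mathbb{A}$. Let $\val(t)$ be the value of $t$ in $\mathbb{A}$, where each variable denotes itself, and let $\sorts(t)$ be the set of sorts of $\val(t)$. We call $t$ \emph{anchored} if $\val(t)\in G$.

The algebra $\mathbb{A}$ satisfies $\E$, and the assignment $x\mapsto[x]$ extends to a homomorphism $\mathbb{A}\to\mathbb{F}$. Hence
\begin{equation}\label{eq:val}
s\conv_\E t\quad\text{iff}\quad\val(s)=\val(t).
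\end{equation}
Two orders of treating the entries give algebras with homomorphisms in both directions that fix $D_0$. So $\sorts(t)$, whether $t$ is anchored, and its value if it is, do not depend on the order. Also, $\val(t)$ is never a variable outside $\V(t)$, since renaming that variable would make two variables convertible.

We can therefore evaluate any finite subterm-closed set of terms first, in order of size, storing only the variables that occur in it. Each step tests whether the next entry is forced, using closure computations. By (\ref{eq:val}) we obtain the following.

\begin{theorem}\label{thm:word}
The word problem for finite sets of equations of width two is decidable in exponential time.
\end{theorem}

\section{Deciding UNC from the equational theory}

In this section, we show that a minimal counterexample to UNC is explained by two function occurrences and a finite amount of information about their arguments.

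A set of terms is \emph{separated} if it is finite and subterm-closed and its members are pairwise inconvertible. The \emph{type} of a term $t$ is $\val(t)$ if $t$ is anchored, and $\sorts(t)$ otherwise. A term $t'$ \emph{meets} an element $g\in G$ if $\val(t')=g$, and it meets a set $\tau$ of sorts if $\tau\subseteq\sorts(t')$.

Let $W$ be separated, and let $D$ be the good diagram obtained from $D_0$ by evaluating $W$ in order of size. Its elements are $G\cup\V\cup\val(W)$. Its edges are those of $G$ and one edge for each non-variable member of $W$.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item If $w\in W\setminus\V$ is not anchored and has the entry $e$, then $\sorts(w)=\delta(e)$.
\item Let $s=f(\vec s\,)\notin W$ have its arguments in $W$, and let $\val(s)\in G\cup\val(W)$. Then the entry of $s$ is forced to $\val(s)$ in $D$ by a set $B$ that is empty, or consists of an edge of $G$, or consists of the edge of an unanchored term $u=g(\vec u)\in W$. In the last case we call $u$ the \emph{pivot}.
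\item In the situation of 2, let $\varphi$ map each $w\in W$ to a term that meets the type of $w$, with $\varphi(u)=g(\varphi(\vec u))$ if there is a pivot. Put $\varphi(s)=f(\varphi(\vec s\,))$. If $s$ is anchored, then $\val(\varphi(s))=\val(s)$. If $s\conv_\E t\in W$, then $\varphi(s)\conv_\E\varphi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $e$ had been forced, $\val(w)$ would lie in $G$, be a variable of $w$, or be the value of an earlier term. All three are excluded. So $\val(w)$ was a new element with the sorts $\delta(e)$.

2. The entry $e$ of $s$ is forced, because its value is not new. Choose $B$ as early as possible, counting the empty set and the edges of $G$ as earliest. Suppose that $B$ consists of the edge of an anchored $w\in W$, and that this edge is not in $G$. The entry $e'$ of $w$ was then forced to $\val(w)$ by an earlier set $B'$. Hence $(D[B']+e)+e'\vdash y=\val(s)$, where $y$ is the element added for $e$.

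The diagram $D[B']+e$ has at most two edges. It is inhabited, since it maps homomorphically into the good extension of $D$ at $e$. Saturation gives $D[B']+e\vdash y=\val(s)$, contrary to the choice of $B$.

3. Fix $G$ and the variables outside $W$, and send $\val(w)$ to $\val(\varphi(w))$ for $w\in W$. This map is well defined because $W$ is separated and anchored terms keep their values. It is a homomorphism $D[B]\to\mathbb{A}$. Extend it by $y\mapsto\val(\varphi(s))$ and apply 2.
\end{proof}

\begin{theorem}\label{thm:theory}
There is an algorithm that, given any TRS $\R$ such that ${\conv_\R}={\conv_\E}$ for some finite set $\E$ of equations of width two, halts and decides whether $\R$ has UNC.
\end{theorem}

\begin{proof}
We find $\E$ by enumerating candidates together with conversions that derive $\E$ from $\R$ and $\R$ from $\E$. We may assume that $\K$ is not trivial.

A \emph{label} is an element of $G$, or a set of sorts all of which some element of $G$ has. Every type is a label, because good diagrams are inhabited and $G$ is a model. A \emph{scheme} is a subterm-closed set $Z$ with at most two non-variable terms and at most $2m+1$ variables, each variable carrying a label. Its diagram $\Gamma_Z$ consists of $G$, an element for each member of $Z$, and an edge for each non-variable member. A variable labelled $g\in G$ is identified with $g$, and a variable labelled by a set of sorts is given these sorts. Up to renaming there are finitely many schemes.

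Consider the grammar whose nonterminals are the labels and a start symbol, with the following productions for all schemes $Z$ and $z,z'\in Z$.
\begin{itemize}
\item The label $\delta_\V$ generates every variable.
\item A label $\tau$ generates $z$ if $\tau\in G$ and $\Gamma_Z\vdash z=\tau$, or if $\tau$ is a set of sorts and $\Gamma_Z\vdash S_p(z)$ for all $p\in\tau$.
\item The start symbol generates $\langle z,z'\rangle$ if $\Gamma_Z\vdash z=z'$.
\end{itemize}
In the last two cases, each variable is replaced by a term generated by its label, the same term at all its occurrences.

By induction, a term generated by a label meets that label, and generated pairs are convertible. Indeed, the values of the substituted terms determine a homomorphism $\Gamma_Z\to\mathbb{A}$ fixing $G$, where the unused variables of $Z$ go to suitable elements of $G$.

Conversely, consider the situation of Lemma~\ref{lem:sep}(2), possibly with a term $t\in W$ convertible to $s$. Form a scheme from $s$ and the pivot $u$, if any. Their arguments and $t$, except for $u$ itself, become variables labelled by their types. A homomorphism from $\Gamma_Z$ to a model yields one from $D[B]+e$: the sorts of $u$ are preserved by Lemma~\ref{lem:sep}(1), and the missing elements are idle. So the scheme entails that $s$ equals $\val(s)$ if $s$ is anchored, and that $s$ equals $t$ if $t$ is present.

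It follows by induction on size that each member $w$ of a separated set is generated by its type. For unanchored $w\notin\V$ use Lemma~\ref{lem:sep}(1). For anchored $w$ use the preceding paragraph, with $s=w$ and $W$ the set of its proper subterms.

If UNC fails, take a minimal finite subterm-closed set of normal forms that is not separated, and remove a largest non-variable term $s$. The rest is separated and contains a term $t$ convertible to $s$. So $\langle s,t\rangle$ is generated. Therefore $\R$ has UNC iff every generated pair contains an instance of $\langle x,x\rangle$ or of a left-hand side of $\R$.

Code the $i$-th variable as $v^i(o)$ with fresh symbols $v,o$. This affects neither equality nor reducibility. The generated pairs are then the image of the regular language of derivation trees under a tree homomorphism. The terms that contain an instance of one of finitely many patterns also form such an image: introduce a symbol for each pattern, take the terms containing one of these symbols, and map each symbol to its pattern. Proposition~\ref{prop:hom} decides the inclusion.
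\end{proof}

\section{A procedure with exponential running time}

In this section, $\R$ itself has width two and $\E=\R$. We avoid Proposition~\ref{prop:hom} by computing an exponentially large set of normal forms that contains a counterexample if there is one. The difficulty is that exchanging subterms may create a redex of a rule such as $f(x,g(x))\to b$.

\subsection{Representative normal forms}

Let $U$ be a finite subterm-closed set of ground normal forms. It will hold the anchored normal forms found so far. We approximate sorts bottom-up. For $t\in U\cup\V$ put $\sigma(t)=\sorts(t)$. For any other $t=f(\vec t\,)$ put $\sigma(t)=\delta(f(\vec t\,))$, where the distinct arguments $t_i$ are regarded as distinct elements with the sorts $\sigma(t_i)$. By induction, $\sigma(t)\subseteq\sorts(t)$.

The \emph{kind} of $t\in U$ is $t$ itself. The kind of $t\notin U$ consists of its root symbol (one common mark for all variables), the set $\sigma(t)$, and the set of those proper subterms of left-hand sides of which $t$ is an instance. Let $\kappa\le(n+1)4^n$ be the number of kinds of terms outside $U$.

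A map $\varphi$ from a set of normal forms to normal forms is \emph{faithful} if it preserves kinds and, for all $v,w$ in its domain,
\[
\varphi(v)=\varphi(w)\text{ implies }v=w,\qquad
\varphi(v)=\varphi(w)|_k\text{ implies }v=w|_k.
\]

\begin{lemma}\label{lem:copy}
If $t=f(\vec t\,)$ is a normal form and $\varphi$ is faithful on its arguments, then $t'=f(\varphi(\vec t\,))$ is a normal form of the same kind.
\end{lemma}

\begin{proof}
If $t$ or $t'$ lies in $U$, then so do its arguments, and $t=t'$. Otherwise the two argument lists have the same kinds and the same equalities. Then $\sigma(t)=\sigma(t')$, and the kinds agree by the semi-linear case of Lemma~\ref{lem:match}. If $t'$ were an instance of a left-hand side, conditions (a)--(c) of that lemma would carry over from $t'$ to $t$.
\end{proof}

A \emph{sunflower} is a set of at least two normal forms of one kind such that, at each argument position, their arguments are either all equal or pairwise distinct. Positions and arguments of the first sort are called \emph{fixed}. A sunflower \emph{fits} a normal form $t$ if $t$ has the same kind and the same arguments at the fixed positions. Put
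\[
\beta=60m^3,\qquad M=\kappa\,m!\,(2\beta)^m .
\]

\begin{lemma}\label{lem:rep}
From $U$ one can compute subterm-closed sets of normal forms $U\subseteq N\subseteq T$ such that $N$ is ground, $|N|\le|U|+M$, and every normal form outside $N$ is fitted by a sunflower of size $\beta$ in $T$. The time, and hence $|T|$, is bounded by a polynomial in $n+|\K|+|U|+M$ whose degree is polynomial in $m$.
\end{lemma}

The proof is in the Appendix. It passes from sunflowers for the arguments of a term to a sunflower of the same size for the term, by means of perfect matchings. Since no members are lost, no bound on the height of terms is needed.

\subsection{The procedure}

\noindent\textbf{Input}: a TRS $\R$ of width two.\qquad\textbf{Output}: UNC or NotUNC.
\begin{description}
\item[Step 1.] Compute $\K$. If it is trivial, return NotUNC. Let $U:=\emptyset$.
\item[Step 2.] Compute $N$ and $T$ from $U$ by Lemma~\ref{lem:rep}, and evaluate $T^{++}$.
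\item[Step 3.] If two distinct normal forms in $T^{++}$ have the same value, return NotUNC.
\item[Step 4.] If $N^{++}\setminus U$ contains an anchored normal form, add one such term and its subterms to $U$, and go to Step 2. Otherwise return UNC.
\end{description}

\begin{theorem}\label{thm:main}
The procedure decides UNC of TRSs of width two in exponential time.
\end{theorem}

\begin{proof}
After Step 4, $U$ consists of ground normal forms in $T^{++}$, so it is separated by Step 3. It has gained an anchored member, and hence there are at most $|G|+1$ rounds. In each round $U$ grows by at most $M+m+1$ terms. As $|\K|$, $|G|$ and $M$ are exponentially bounded, so are $|U|$, $|T^{++}|$ and the running time. The answer NotUNC is correct by (\ref{eq:val}).

Suppose that the procedure returns UNC, and consider the final $U,N,T$. Call a finite subterm-closed set of normal forms \emph{bad} if it is not separated or contains an anchored term outside $U$. It suffices to show that no set is bad. Otherwise take a minimal bad set. It contains a non-variable term. Remove a largest one, $s$, and call the rest $W$. Then $W$ is subterm-closed and not bad, and
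\begin{itemize}
\item[(A)] $s$ is convertible to some $t\in W$, or
\item[(B)] $s$ is anchored and $s\notin U$.
\end{itemize}
By Lemma~\ref{lem:sep}(1) and induction, $\sigma(w)=\sorts(w)$ for $w\in W$. The anchored members of $W$ lie in $U$. So any term of the same kind as $w\in W$ meets the type of $w$.

Apply Lemma~\ref{lem:sep}(2). Let $L$ consist of the arguments of $s$, the arguments of the pivot $u$, and $t$, as far as these exist, with $u$ itself removed. Then $|L|\le2m+1$. For each $w\in L\setminus N$ fix a sunflower of size $\beta$ in $T$ that fits $w$, and choose $\varphi(w)$ from it uniformly and independently. Let $\varphi$ fix the other members of $W\setminus\{u\}$. Obtain $\varphi(u)$, and then $\varphi(s)$, by applying $\varphi$ to the arguments.

Let $v\in L\cup\{u,s\}$ and $w\in L$. Each of the random terms $\varphi(v)$ and $\varphi(w)|_k$ either always equals its original, $v$ or $w|_k$, or takes no value with probability above $1/\beta$. Consider the events
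\[
\varphi(v)=\varphi(w)\ \text{ where }v\ne w,\qquad
\varphi(v)=\varphi(w)|_k\ \text{ where }v\ne w|_k .
\]
If $v=w$, or $\varphi(v)$ is built from $\varphi(w)$, the event is impossible for reasons of size. Otherwise its two sides are independent, and its probability is at most $1/\beta$. There are at most $(2m+3)(2m+1)(m+1)\le\beta/2$ events. So with probability at least $1/2$ none occurs. Call such a choice \emph{successful}.

For a successful choice, $\varphi$ is faithful on $L$. By Lemma~\ref{lem:copy}, $\varphi(u)$ is a normal form of the kind of $u$. Since $\varphi(u)|_k=\varphi(u|_k)$ and $u|_k\in L$, the map is faithful on $L\cup\{u\}$ as well. Hence $\varphi(s)$ is a normal form. All these terms lie in $T^{++}$, and Lemma~\ref{lem:sep}(3) applies.

In case (A), $\varphi(s)$ and $\varphi(t)$ are convertible. They are distinct. For $t\in L$ this is one of the excluded events, and for $t=u$ equality would give $s=u$ by comparing arguments. So Step 3 would have returned NotUNC.

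In case (B), $\val(\varphi(s))=\val(s)$ for all successful choices. If $\varphi(s)$ is built only from members of $L\cap N$, then $s\in N^{++}$, and Step 4 would not have returned UNC. Otherwise, as $1/2>1/\beta$, two successful choices give distinct terms $\varphi(s)$. Again Step 3 would have returned NotUNC.
\end{proof}

For plain equations each sort denotes a single class, and the exponential number of sets of sorts disappears. The details are in the Appendix.

\begin{theorem}\label{thm:poly}
For each fixed bound on the arities, the word problem for plain equations and UNC of TRSs with plain rules are decidable in polynomial time.
\end{theorem}

\section{Lower bounds}

Both reductions below use constants $0$ and $1$, and the rule $g(x_1,\dots,x_k)\to g(x_1,\dots,x_k)$ for every other symbol $g$. The only normal forms are then $0$, $1$ and the variables. So UNC fails if $0\conv1$, and it holds if some algebra satisfies the rules and distinguishes $0$ from $1$.

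\begin{theorem}\label{thm:hard}
UNC and the word problem are EXPTIME-complete for TRSs of width two. Hardness holds for linear TRSs with arities at most two.
\end{theorem}

\begin{proof}
It is EXPTIME-complete to decide whether given tree automata $A_1,\dots,A_k$ accept a common tree \cite{Sei94}. We may assume that arities are at most two, that there are at least two trees, that the state sets are disjoint, and that the language $L(q)$ of each state $q$ is non-empty. Regard states as unary symbols and take further unary symbols $d_1,\dots,d_{k+1}$. Besides the rules above, use
\[
q(f(q_1(x_1),\dots,q_j(x_j)))\to f(q_1(x_1),\dots,q_j(x_j))
\]
for each transition $f(q_1,\dots,q_j)\to q$, and
\[
d_1(x)\to0,\qquad d_i(q(x))\to d_{i+1}(q(x)),\qquad d_{k+1}(x)\to1
\]
for each $i$ and each final state $q$ of $A_i$. All rules are linear and have width two.

By induction, $t\in L(q)$ implies $t\conv q(t)$. A common tree $t$ therefore gives $0\conv d_1(t)\conv d_{k+1}(t)\conv1$.

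If there is no common tree, take the algebra of all trees. Interpret each $q$ as a retraction onto $L(q)$, and $0,1$ as distinct trees. Let $d_i(t)$ be $0$ if $A_1,\dots,A_{i-1}$ all accept $t$, and $1$ otherwise. All rules hold in this algebra. Membership in EXPTIME follows from Theorems~\ref{thm:word} and \ref{thm:main}.
\end{proof}

The next statement is a variant of Proposition~\ref{prop:depth}. We include the standard argument to show that width two cannot be replaced by width three.

\begin{proposition}\label{prop:three}
UNC is undecidable for linear TRSs of width three.
\end{proposition}

\begin{proof}
Take a finitely presented semigroup with an undecidable word problem \cite{Pos47}. After adding generators, all relations have the form $ab=c$. Regard generators as unary symbols and let $o$ be a constant. Given words $u,v$, use the rules $a(b(x))\to c(x)$, $u(o)\to0$ and $v(o)\to1$. If $u=v$ in the semigroup, then $0\conv1$. Otherwise the semigroup with an identity $o$ adjoined, on which the generators act by left multiplication, distinguishes $0$ from $1$.
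\end{proof}

\section{Conclusion}

We have located the boundary of decidability of UNC in terms of width: the problem is EXPTIME-complete at width two and undecidable at width three. One procedure now covers shallow and left-linear right-ground rules, together with selectors, cancellation rules, and the examples of Huet and Klop. For decidability it is enough that the equational theory has a finite presentation of width two.

The procedure has not been implemented. We have no complexity bound for Theorem~\ref{thm:theory}, and our hardness result does not apply to the two older classes. The $\mathsf{S}$ rule and surjective pairing do not have width two, so the challenge of combinatory logic with surjective pairing raised in \cite{AT18} is outside the scope of the procedure.

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Start with $\K=\K_0$. After deleting idle elements, the saturation condition concerns only diagrams $\Gamma$ with at most $3m+4$ elements. So there are exponentially many tests. Each is decided by closure computations; in particular, $\Gamma$ is inhabited iff it maps into the closure of the empty diagram.

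Suppose that a test fails. If $\psi$ is existential, add $\psi$ to $\K$. It holds in $\mathbb{F}$: the inhabited diagram $\Gamma$ maps into the model $\mathbb{F}$, and the map extends to $\Gamma+e$ because $\mathbb{F}$ is total.

Otherwise let $\Gamma^\circ$ be $\Gamma$ without the elements that occur neither in an edge nor in $\psi$, and add the small sentence $\forall(\Gamma^\circ\Rightarrow\psi)$. It holds in $\mathbb{F}$, since a homomorphism $\Gamma^\circ\to\mathbb{F}$ extends first to $\Gamma$ and then to $\Gamma+e$.

In both cases the sentence is new, because $\Gamma\vdash\psi$ failed. Hence all tests succeed after exponentially many additions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Let $\varepsilon$ be the added edge. We may assume that it is new. Let $B$ be the forcing set in the forced case, and $B=\emptyset$ otherwise. The definitions of forcing and of $\delta(e)$ give, for every set $C$ of edges of $D$:
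\begin{itemize}
\item[$(*)$] every homomorphism from $D[B\cup C]+e$ to a model induces one from $D'[C\cup\{\varepsilon\}]$.
\end{itemize}
Taking all edges for $C$ proves the claim about total models.

\emph{$D'$ is inhabited.} A restriction of $D'$ to at most two edges is the disjoint union of the part spanned by these edges and of single elements. A part that involves neither $\varepsilon$ nor $y$ maps into every model, since $D$ is inhabited. Any other part $\Theta$ lies in $D'[C\cup\{\varepsilon\}]$ for some $C$ with $|C|\le1$. By $(*)$ we have $D[B\cup C]+e\vdash\exists\,\Theta$, and saturation gives $D[B\cup C]\vdash\exists\,\Theta$. Since $D[B\cup C]$ maps into every model, so does $\Theta$.

\emph{$D'$ is a model.} The existential sentences already hold in $D$. Take an instance of a universal sentence whose premise holds in $D'$. Let $\psi$ be its conclusion and $C$ the set of edges of $D$ that it uses.

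Suppose first that $\psi$ mentions only elements of $D$. In the forced case we may assume that $\varepsilon$ is used, since otherwise the instance lies in $D$. Then, in both cases, $|B\cup C|$ is at most the number of edges of the premise. This is at most two, and at most one if $\psi$ is a sort atom. By $(*)$ and saturation, $D[B\cup C]\vdash\psi$. So $\psi$ holds in the model $D$.

It remains to treat the unforced case where $\psi$ is $S_p(y)$, or $y=b$ with $b\in D$.
\begin{itemize}
\item Suppose that $\varepsilon$ is used. If $\psi$ is $S_p(y)$, then $C=\emptyset$ and $D[\emptyset]+e\vdash S_p(y)$. Deleting idle elements gives $p\in\delta(e)$. If $\psi$ is $y=b$, then $|C|\le1$, and $e$ is forced by $C$, a contradiction.

\item Suppose that $\varepsilon$ is not used. Let $H$ be any model and fix a homomorphism $D[C]\to H$. The premise is then satisfied by sending $y$ to any element of $H$ that has the sorts $\delta(e)$. If $\psi$ is $S_p(y)$, all such elements have sort $p$, and so $p\in\delta(e)$. If $\psi$ is $y=b$, every model has at most one such element. Since $D'$ is inhabited, the model $D$ has one, say $b'$. Then $D[\emptyset]+e\vdash y=b'$, so $e$ is forced, a contradiction.\qedhere
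\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Relative to the current set $T$, call a normal form \emph{common} if one of its subterms is fitted by a sunflower of size $2\beta$ in $T$, and \emph{rare} otherwise. Subterms of rare terms are rare, and common terms stay common as $T$ grows. The members of $U$ are always rare, as each of them is alone in its kind.

A \emph{pool} is a sunflower of $\beta$ non-variable terms whose fixed arguments are rare and whose other arguments are common. Its members are common, since not all positions are fixed. Its \emph{profile} consists of its kind and its fixed positions with their arguments.

Initially, $T$ consists of $U$ and $2\beta$ variables, so all variables are common. Apply the following operations as long as possible.
\begin{enumerate}
\item Add a rare normal form in $T^+\setminus T$.
\item Add a pool contained in $T^+$, unless a pool with the same profile has been added before.
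\end{enumerate}
Both keep $T$ subterm-closed.

\emph{Size.} The terms added by operation 1 contain no sunflower of size $2\beta+1$. Otherwise its last member would have been fitted by the others, and would not have been rare. Represent $f(t_1,\dots,t_k)$ by the set $\{(1,t_1),\dots,(k,t_k)\}$. By Proposition~\ref{prop:sunflower}, operation 1 adds at most $m!\,(2\beta)^m$ terms of each kind, and so at most $M$ terms in all.

A member of $T$ that is rare at some time lies in $U$ or was added by operation 1. So at most $\kappa(|U|+M+1)^m$ profiles ever occur. This bounds $|T|$. Exhaustive search for sunflowers and pools then gives the time bound.

From now on, all notions refer to the final $T$. Let $N$ be the set of all rare normal forms. By induction on terms and operation 1, $N\subseteq T$. Hence $N$ is ground and subterm-closed, and $|N|\le|U|+M$.

\emph{Fitting.} A common normal form without common arguments is itself fitted by a sunflower of size $2\beta$ in $T$. The members of this sunflower are common, and its fixed arguments are rare. We show by induction that every normal form $t=f(\vec t\,)$ with a common argument is fitted by a pool in $T$.

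For each distinct common argument $w$ of $t$, choose a sunflower $P_w\subseteq T$ of size $\beta$ that fits $w$, such that its members are common, its fixed arguments are rare, and none of its other arguments is a rare argument of $t$. If $w$ has a common argument, the pool from the induction hypothesis qualifies. Otherwise take the sunflower of size $2\beta$, discard the at most $m^2$ offending members, and keep $\beta$ of the rest.

We define maps $\varphi_1,\dots,\varphi_\beta$ on the arguments of $t$. They fix the rare arguments. The common arguments $w$ are treated one at a time, so that $j\mapsto\varphi_j(w)$ becomes a bijection onto $P_w$.

Say that an index $j$ \emph{conflicts} with $z\in P_w$ if, for some common argument $v$ treated earlier, $z$ and $\varphi_j(v)$ are equal or one is an argument of the other. For given $j$ and $v$ there are at most $2m+1$ such $z$. Indeed, at most $m+1$ are equal to $\varphi_j(v)$ or to one of its arguments. If $z|_k=\varphi_j(v)$, then this argument is common, so position $k$ is not fixed and determines $z$. Symmetrically, for given $z$ and $v$ there are at most $2m+1$ such $j$.

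Thus, in the bipartite graph of non-conflicting pairs, both sides have $\beta$ vertices and every degree is at least $\beta-m(2m+1)\ge\beta/2$. By Hall's theorem the graph has a perfect matching, which defines $\varphi_j(w)$ for all $j$.

Each $\varphi_j$ is faithful. For two common arguments this follows from the absence of conflicts. A common term is neither equal to a rare term nor an argument of one. If a rare argument $v$ of $t$ equals $\varphi_j(w)|_k$ for a common $w$, then $k$ is fixed by the choice of $P_w$, and so $v=w|_k$.

By Lemma~\ref{lem:copy}, the terms $f(\varphi_j(\vec t\,))$ are normal forms of the kind of $t$. They form a pool in $T^+$ that fits $t$. As operation 2 no longer applies, a pool with the same profile was added earlier. It is still a pool, because its fixed arguments are rare now and its other arguments have stayed common. It lies in $T$ and fits $t$.
\end{proof}

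\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $m$ be constant, and choose cores whose parameters are variables or ground. All sorts are then ground. Add to $\K_0$ the sentences $S_p(x)\wedge S_p(x')\Rightarrow x=x'$, which hold in $\mathbb{F}$. Call two sorts \emph{equivalent} if they have the same elements in every model. This is the case as soon as every model has an element with both sorts.

In the proof of Lemma~\ref{lem:sat}, perform only those tests in which each element of $\Gamma$, and of $\Theta$ if $\psi$ is $\exists\,\Theta$, has at most two sorts. There are polynomially many of them.

If they all succeed, $\K$ is saturated. Indeed, the sorts of an element of an inhabited $\Gamma$ are equivalent, so all but one can be dropped. Suppose moreover that $\Gamma+e\vdash\exists\,\Theta$, and that an element of $\Theta$ has the sorts $p$ and $q$. The test for $\exists x\,(S_p(x)\wedge S_q(x))$ shows that $p$ and $q$ are equivalent. So sorts can be dropped from $\Theta$ as well. Hence $\K$ and $G$ are computed in polynomial time, and so are the values of terms.

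It remains to bound $\kappa$. The sorts of an element of a good diagram are pairwise equivalent. The set $\sigma(t)$ is contained in $\sorts(t)$ and closed under equivalence. It is therefore empty or an equivalence class, which leaves at most $n+1$ possibilities.

Each argument of a proper subterm of a left-hand side is a variable or ground. So which of these subterms have $t$ as an instance depends only on the root of $t$, the equalities among its arguments, and which ground subterm of $\R$, if any, each argument is. Thus $\kappa$ and $M$ are polynomial. The estimates in the proof of Theorem~\ref{thm:main} now give polynomial time.
\end{proof}

\end{document}
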